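# Inexact Newton regularization for SPECT with smooth unknown attenuation: a cone condition and convergence for almost every activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification problem of single photon emission computed tomography (SPECT) asks for an activity $f$ and an unknown attenuation $a$, given their attenuated Radon transform. We consider full planar data and pairs $(a,f)\in H^k\times H^s$ supported in a disc, where $s\ge0$ and $k>6s+8$ is an integer. We show that the factorization condition used in earlier analyses of the inexact Newton method `REGINN` fails in every ball. Nevertheless, a tangential cone condition centered at the solution holds for almost every activity, in the sense of prevalence, and for every attenuation. For these pairs, `REGINN` with conjugate gradients and suitable tolerances converges to the true solution as the noise level $\delta$ tends to zero. Its starting guess is computed from the data by three linear least squares problems, so no smallness assumption and no prior approximation are needed. If also $k>12s^2+12s+2$, the $L^2$-error of the activity is $\mathrm O(\delta^{2s/(2s+1)})$. This exponent cannot be improved even when the attenuation is known.

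**Key words.** nonlinear ill-posed problems, inexact Newton iteration, conjugate gradients, tangential cone condition, attenuated Radon transform

**AMS subject classifications.** 65J20, 65J22, 44A12

## 1. Introduction

We wish to recover an attenuation $a$ and an activity $f$, both supported in the closure of the unit disc $\Omega\subset\mathbb R^2$, from

$$F(a,f)(p,\phi)=\int_{\mathbb R}\exp\Big(-\int_t^\infty a(p\theta+t'\theta^\perp)\,dt'\Big)f(p\theta+t\theta^\perp)\,dt,\tag{1.1}$$

where $\theta=(\cos\phi,\sin\phi)$ and $\theta^\perp=(-\sin\phi,\cos\phi)$. Let $H_0^t$ be the space of real functions in $H^t(\mathbb R^2)$ with support in $\overline\Omega$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We regard $F$ as a map between

$$X=H_0^k\times H_0^s\quad\text{and}\quad Y=L^2(\,]{-1},1[\,\times\mathbb T).$$

The exact data $y=F(x^+)$, $x^+=(a^+,f^+)$, are available only through $y^\delta$ with $\|y-y^\delta\|_Y\le\delta$.

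The algorithm `REGINN` [17] with conjugate gradients (cg) as inner iteration [7, 18] reads

$$x_{n+1}=x_n+u_{n,r_n},\qquad x_n=(a_n,f_n).$$

Here $u_{n,i}$ is the $i$th cg-iterate, started at zero, for the normal equation of $F'(x_n)u=y^\delta-F(x_n)$. Given a tolerance $\mu_n$, the index $r_n$ is the first one with

$$\|y^\delta-F(x_n)-F'(x_n)u_{n,r_n}\|_Y<\mu_nd_n,\qquad d_n:=\|y^\delta-F(x_n)\|_Y.\tag{1.2}$$

The outer iteration stops at the first $N=N(\delta)$ with $d_N\le R\delta$.

The convergence theory of this method restricts the linearization error

$$E(\tilde x,x):=F(\tilde x)-F(x)-F'(x)(\tilde x-x).$$

Hanke [7] and Lechleiter and Rieder [14] obtained convergence under tangential cone conditions, which go back to [8] and bound $E(\tilde x,x)$ by a small multiple of $\|F(\tilde x)-F(x)\|_Y$. Rieder [18] obtained rates under the stronger factorization condition

$$F'(\tilde x)=Q(\tilde x,x)F'(x),\qquad\|I-Q(\tilde x,x)\|\le C_Q\|\tilde x-x\|_X,\tag{1.3}$$

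for all $x,\tilde x$ in a ball. For several linear inner schemes, Jin [12] proved rates of optimal order. Rieder closes [18] by naming SPECT among the applications for which (1.3) is unverified, and by asking for an analysis without it.

In this paper we give such an analysis for SPECT. Let $s\ge0$ and let $k>6s+8$ be an integer. Condition (1.3) then fails in every ball of $X$ (Proposition 4.4). However, the following statements hold for almost every $f^+\in H_0^s$ and every $a^+\in H_0^k$.

(i) For $x=(a,f)$ and $\tilde x=(\tilde a,\tilde f)$ in any bounded subset of $X$,

$$\|E(\tilde x,x)\|_Y\le C\big(\|a-a^+\|_{H^k}+\|\tilde a-a^+\|_{H^k}\big)\big(\|F(x)-y\|_Y+\|F(\tilde x)-y\|_Y\big).\tag{1.4}$$

If one of the two points is $x^+$, this gives the cone condition in the strong form of [7] (Theorem 4.3).

(ii) Start `REGINN` from the guess of section 6.1, which is computed from $y^\delta$ and $\delta$, and choose its parameters according to (5.1). Then $x_{N(\delta)}\to x^+$ in $X$ as $\delta\to0$. The iteration takes $\mathrm O(|\log\delta|)$ Newton steps and $\mathrm O(1/\delta)$ cg-steps (Theorem 6.2).

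(iii) If also $k>12s^2+12s+2$, which is automatic for $s\le1/2$, then

$$\|f_{N(\delta)}-f^+\|_{L^2}=\mathrm O\big(\delta^{2s/(2s+1)}\big).\tag{1.5}$$

Even with $a^+$ known, any method attains a larger exponent only on a null set (Proposition 6.3).

Null sets are meant in the sense of Christensen [3] and of Hunt, Sauer, and Yorke [11]. A set is *Haar null* if it lies in a Borel set all of whose translates have measure zero for some fixed Borel probability measure. Our measure is explicit: if an arbitrarily small random sum of nonnegative bumps is added to any given activity, then (i)–(iii) hold almost surely. The constants depend on the resulting activity. Some exceptional set is unavoidable, because radial pairs need not be determined by their data [20].

Simultaneous reconstruction of $a$ and $f$ has been attempted since Censor et al. [2]. Dicken [6] used Tikhonov regularization, and Ramlau [16] gave a minimization scheme which converges under a source condition with a small source element. Uniqueness was studied for constant attenuations by Solmon [19] and for piecewise constant ones by Holman and Richardson [10]. See [9] for recent stability estimates in nuclear fuel imaging and [4] for the use of scattered photons. Closest to our work is Stefanov [20]. He proved local uniqueness and Hölder stability near generic pairs, for perturbations supported in a set that is nontrapping for a certain Hamiltonian flow. We need no such restriction.

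From [20] we take the observation that the two orientations of a line give two equations at each point of phase space. The activity cancels in their quotient, provided that its fine structure dominates that of the attenuation. We turn this into an estimate that is homogeneous in $a-a^+$ and strong enough to absorb the linearization error.

The other borrowed ideas are the following. Quadratic remainders are absorbed by Hölder stability in [21] and [5]. Information is extracted from the high frequencies of one random sample in [13]. Our starting guess resembles the cross-relation method of blind channel identification [22]. The monotonicity of the cg-error is due to Hanke [7].

Sections 2 and 3 collect notation and tools. Section 4 contains the cone condition, section 5 the termination of `REGINN`, and section 6 the starting guess and the rates. Section 7 discusses the scope of the results. The proofs for section 3 are given in Appendices A and B.

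## 2. General assumptions and the forward operator

Throughout,

$$s\ge0,\qquad k\in\mathbb N,\qquad k>6s+8.$$

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $\hat h(\xi)=\int e^{-iz\cdot\xi}h(z)\,dz$, and $\|h\|_t=(2\pi)^{-1}\|\langle\xi\rangle^t\hat h\|_{L^2}$. The Fourier multiplier $\langle\xi\rangle$ is denoted by $\langle\nabla\rangle$.

A *symbol* is a function $c(z,\phi)$ on $\mathbb T^2\times\mathbb T$, where $\Omega$ is viewed as a subset of the period cell $]{-\pi},\pi[^2$. Its Fourier coefficients are $c_\alpha$, $\alpha=(m,l)\in\mathbb Z^2\times\mathbb Z$. We set

$$|c|_t^2=\sum_\alpha\langle\alpha\rangle^{2t}|c_\alpha|^2,\qquad|c|_\Omega=\|c\|_{L^2(\Omega\times\mathbb T)},\qquad c^\vee(z,\phi)=c(z,\phi+\pi).$$

Since $\sum_{\alpha\in\mathbb Z^3}\langle\alpha\rangle^{-4}<\infty$, we have

$$\sum_\alpha\langle\alpha\rangle^t|c_\alpha|\le C|c|_{t+2}.\tag{2.1}$$

For $h\in H_0^0$, the weighted Radon transform

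$$\mathcal R_ch(p,\phi)=\int c(p\theta+t\theta^\perp,\phi)\,h(p\theta+t\theta^\perp)\,dt$$

satisfies

$$\|\mathcal R_ch\|_Y\le C\sup|c|\,\|h\|_0.\tag{2.2}$$

Fix a real $\chi\in C_0^\infty(\,]{-\pi},\pi[^2)$ which equals $1$ near $\overline\Omega$, and define the symbols

$$Da(z,\phi)=\chi(z)\int_0^\infty a(z+t\theta^\perp)\,dt,\qquad w_a=e^{-Da}.$$

Then $F(a,f)=\mathcal R_{w_a}f$, and on $\Omega\times\mathbb T$,

$$\theta^\perp\cdot\nabla_z\big(Da-(Da)^\vee\big)=-2a.\tag{2.3}$$

The trace theorem on lines and differentiation under the integral give

$$\sup|Da|\le C\|a\|_1,\qquad|Da|_t\le C\|a\|_t\quad(t=0,\dots,k).\tag{2.4}$$

The space $H^t(\mathbb T^3)$ is a Banach algebra for $t\ge2$. Hence, for $a,\tilde a$ in a bounded subset of $H_0^k$,

$$|w_a^{\pm1}|_k\le C,\qquad|w_a-w_{\tilde a}|_t\le C\|a-\tilde a\|_t\quad(t=0,2,3,k).\tag{2.5}$$

The case $t=0$ follows from the pointwise bound $|w_a-w_{\tilde a}|\le C|D(a-\tilde a)|$.

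By (2.2) and (2.4), $F$ is Fréchet differentiable, $F'$ is bounded on bounded sets, and

$$F'(a,f)(b,g)=\mathcal R_{w_a}g-\mathcal R_{w_aDb}f.$$

With $b=\tilde a-a$ we obtain

$$E(\tilde x,x)=\mathcal R_{w_{\tilde a}-w_a}(\tilde f-f)+\mathcal R_{w_a(e^{-Db}-1+Db)}f.\tag{2.6}$$

## 3. Weighted Radon transforms: Preliminaries

For $\eta\in Y$ define a complex-valued distribution $J\eta$ on $\mathbb R^2$ by

$$\widehat{J\eta}(r\theta)=\int_{-1}^1e^{-irp}\eta(p,\phi)\,dp,\qquad r>0.$$

Since $\eta$ is real, the integral of $|\widehat{J\eta}(r\theta)|^2$ over $r>0$ equals $\pi\|\eta(\cdot,\phi)\|_{L^2}^2$. The interval $0<r<1$ contributes at most $2\|\eta(\cdot,\phi)\|_{L^2}^2$. In polar coordinates we therefore find

$$C^{-1}\|\eta\|_Y\le\|J\eta\|_{-1/2}\le C\|\eta\|_Y.\tag{3.1}$$

Let $S_m$ be multiplication by $e^{im\cdot z}$, let $U$ be the Fourier multiplier $e^{i\arg\xi}$, and put

$$P_c=\sum_{\alpha=(m,l)}c_\alpha U^lS_m.$$

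For $h\in H_0^0$ this means $\widehat{P_ch}(\xi)=\int e^{-iz\cdot\xi}c(z,\arg\xi)h(z)\,dz$. If $c$ is real, it follows that

$$J\mathcal R_ch=P_ch,\qquad\overline{P_ch}=P_{c^\vee}h.\tag{3.2}$$

We need a weighted form of the calculus of Calderón and Zygmund [1]. A positive function $\nu$ is a *weight of order* $\sigma\ge0$ if $\nu(\xi+m)\le C_\nu\langle m\rangle^\sigma\nu(\xi)$ for all $\xi$ and $m$. Set

$$\|h\|_{[\nu]}=(2\pi)^{-1}\|\nu\hat h\|_{L^2},\qquad\mathcal N_\nu(q,h)=\sum_{\alpha=(m,l)}\langle\alpha\rangle|q_\alpha|\,\|S_mh\|_{[\nu]}.$$

**Lemma 3.1.** *Let $\nu$ be a weight of order $\sigma$. With constants depending only on $\sigma$ and $C_\nu$,*

$$\|P_ch\|_{[\nu]}\le C|c|_{\sigma+2}\|h\|_{[\nu]},\tag{3.3}$$

$$\|P_qh\|_{[\nu]}\le\mathcal N_\nu(q,h)\le C|q|_{\sigma+3}\|h\|_{[\nu]},\tag{3.4}$$

$$\|\langle\nabla\rangle(P_cP_q-P_{cq})h\|_{[\nu]}\le C|c|_{\sigma+3}\,\mathcal N_\nu(q,h).\tag{3.5}$$

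In particular, (3.1)–(3.3) yield, for real $c$ and $h\in H_0^0$,

$$\|\mathcal R_ch\|_Y\le C|c|_3\|h\|_{-1/2}.\tag{3.6}$$

Besides powers of $\langle\xi\rangle$, we use the weights

$$\nu_\tau(\xi)=\min\big\{(\langle\xi\rangle/\Lambda)^\tau,\ (\Lambda/\langle\xi\rangle)^{1/2}\big\},\qquad\Lambda\ge1,\quad\tau\in\{0,2s\}.$$

They have order $\max\{\tau,1/2\}$, with a constant independent of $\Lambda$. Moreover, $\nu_\tau\le1$ and $\|h\|_{[\nu_\tau]}\le\Lambda^{1/2}\|h\|_{-1/2}$.

**Lemma 3.2.** *Let $a\in H_0^k$ with $\|a\|_k\le M$, and let $g\in H_0^0$. Then*

$$\|g\|_{-1/2}\le C\|\mathcal R_{w_a}g\|_Y,\tag{3.7}$$

$$\|g\|_{[\nu_\tau]}\le C\big(\|P_{w_a}g\|_{[\nu_\tau]}+\Lambda^{-\tau}\|g\|_{-1/2}\big),\tag{3.8}$$

*where $C$ depends only on $M$, $k$, and $s$.*

We now state our hypothesis on the activity. It says that a symbol can be read off from its action on a single frequency band of $f$. Let $\Pi_\Lambda$ be the Fourier projection onto $\Lambda\le|\xi|\le2\Lambda$.

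**Definition 3.3.** A function $f\in H_0^s$ is *rich* if there is a constant $C$ such that

$$|c|_\Omega\le Cj^3\big(\Lambda^s\|\Pi_\Lambda P_cf\|_0+\Lambda^{-1/2}|c|_2\big)\tag{3.9}$$

for all $\Lambda=2^j$, $j\ge1$, and all symbols with $c_\alpha=0$ for $|\alpha|>\Lambda/2$.

For a general $c\in H^k(\mathbb T^3)$, let $c'$ be its part with $|\alpha|>\Lambda/2$. Then $|c'|_\Omega+\|P_{c'}f\|_0\le C|c'|_2\le C\Lambda^{2-k}|c|_k$. A rich $f$ therefore satisfies

$$|c|_\Omega\le Cj^3\big(\Lambda^s\|\Pi_\Lambda P_cf\|_0+\Lambda^{-1/2}|c|_2+\Lambda^{s+2-k}|c|_k\big).\tag{3.10}$$

To construct rich functions, take any nonzero, nonnegative, radial $\psi\in C_0^\infty(\{|z|<1/2\})$. Let $z_{j,i}$ be the centers of those squares of the grid $2^{-j}\mathbb Z^2$ which lie in $\Omega$. Put $\psi_{j,i}=\psi(2^j(\cdot-z_{j,i}))$ and

$$\zeta=\sum_{j\ge1}j^{-2}2^{-js}\sum_i(1+\varepsilon_{j,i})\,\psi_{j,i},\tag{3.11}$$

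where the $\varepsilon_{j,i}$ are independent, uniformly distributed signs.

**Proposition 3.4.** *The series (3.11) converges in $H_0^s$, uniformly in the signs. For every $f_*\in H_0^s$, the function $f_*+\zeta$ is rich almost surely. In particular, the functions that are not rich form a Haar null set.*

Note that $\zeta\ge0$, and that $\zeta$ is as small as we like if $\psi$ is scaled down. Thus rich functions are also dense among the nonnegative activities.

## 4. The tangential cone condition

From now on, $x^+=(a^+,f^+)\in X$ and $f^+$ is rich. In this section all points of $X$ under consideration have norm at most $M$. Constants may depend on $M$, $f^+$, $k$, $s$, and the exponent $\gamma$ below.

For $x=(a,f)$ we abbreviate

$$b=a-a^+,\quad g=f-f^+,\quad w=w_a,\quad q=w_{a^+}-w_a,\quad\Delta=\|F(x)-y\|_Y.$$

We have $F(x)-y=\mathcal R_wg-\mathcal R_qf^+$. With $v=J(F(x)-y)$ this becomes

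$$P_wg=v+P_qf^+,\qquad\|v\|_{-1/2}\le C\Delta.\tag{4.1}$$

Further, (3.7), (2.2), and (2.4) give

$$\|g\|_{-1/2}\le C(\Delta+\|b\|_1).\tag{4.2}$$

### 4.1. Bounding $a-a^+$

**Lemma 4.1.** *For $\gamma>6s+4$ and $0\le t<k$,*

$$\|b\|_t\le C\,\Delta^{(k-t)/(k+\gamma)}\,\|b\|_k^{(\gamma+t)/(k+\gamma)}.\tag{4.3}$$

*Proof.* We may assume $b\ne0$. Define

$$\beta=\|b\|_0,\qquad\lambda=(\|b\|_k/\beta)^{1/k}\ge1,\qquad c=e^{Db}-(e^{Db})^\vee.$$

By (2.5) and interpolation,

$$\|b\|_t+|q|_t+|c|_t\le C\beta\lambda^t,\qquad0\le t\le k.\tag{4.4}$$

First we bound $c$ from below. We multiply (2.3) for $b$ by $b$ and integrate by parts over $\Omega\times\mathbb T$. This gives $\beta^2\le C|Db-(Db)^\vee|_\Omega\|b\|_1$. Since $Db$ is uniformly bounded, $|Db-(Db)^\vee|\le C|c|$ pointwise. Hence

$$\beta/\lambda\le C|c|_\Omega.\tag{4.5}$$

Next we bound $\Pi_\Lambda P_cf^+$ from above. Let $\Lambda=2^j\ge\lambda^2$, $j\ge1$, and $\nu=\nu_{2s}$. We have

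$$\nu(\xi+m)\le\min\{1,(\langle\xi+m\rangle/\Lambda)^{2s}\}\le C\big((\langle\xi\rangle/\Lambda)^s+(\langle m\rangle/\Lambda)^{2s}\big).$$

Therefore $\|S_mf^+\|_{[\nu]}\le C(\Lambda^{-s}+\Lambda^{-2s}\langle m\rangle^{2s})$. By (2.1) and (4.4),

$$\mathcal N_\nu(q,f^+)\le C\big(\Lambda^{-s}|q|_3+\Lambda^{-2s}|q|_{2s+3}\big)\le C\Lambda^{-s}\beta\lambda^3.\tag{4.6}$$

Inserting (4.1), (4.2), and (4.6) into (3.8), we obtain

$$\|g\|_{[\nu]}\le C\big(\Lambda^{1/2}\Delta+\Lambda^{-s}\beta\lambda^3\big).\tag{4.7}$$

Now apply $P_{1/w}$ to (4.1). With $K=P_{1/w}P_w-I$ and $K'=P_{1/w}P_q-P_{q/w}$, the result is

$$P_{q/w}f^+=g+Kg-K'f^+-P_{1/w}v.$$

We subtract the complex conjugate of this identity. The real function $g$ drops out. Since $q/w=e^{Db}-1$, (3.2) gives

$$P_cf^+=2i\operatorname{Im}\big(Kg-K'f^+-P_{1/w}v\big).$$

The projection $\Pi_\Lambda$ commutes with complex conjugation, and $\nu\ge1/2$ on its frequency band. So Lemma 3.1, (4.6), and (4.7) yield

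$$\begin{aligned}\|\Pi_\Lambda P_cf^+\|_0&\le C\Lambda^{-1}\big(\|g\|_{[\nu]}+\mathcal N_\nu(q,f^+)\big)+C\|v\|_{[\nu]}\\&\le C\big(\Lambda^{1/2}\Delta+\Lambda^{-s-1}\beta\lambda^3\big).\end{aligned}\tag{4.8}$$

We combine (4.5) and (4.8) through (3.10). Because $\Lambda\ge\lambda^2$, we have $\Lambda^{-1}\lambda^3\le\Lambda^{-1/2}\lambda^2$ and $\Lambda^{s+2-k}\lambda^k\le\Lambda^{s+2-k/2}\le\Lambda^{-1/2}$. Thus

$$\beta\le C_1j^3\big(\lambda\Lambda^{s+1/2}\Delta+\Lambda^{-1/2}\lambda^3\beta\big).\tag{4.9}$$

The assumption on $\gamma$ allows us to fix $\kappa$ with $6<\kappa<(\gamma-1)/(s+1/2)$. Choose $\Lambda_0\ge2$ such that $C_1j^3\Lambda^{3/\kappa-1/2}\le1/2$ whenever $\Lambda=2^j\ge\Lambda_0$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge\Lambda_0\lambda^\kappa$.

The last term of (4.9) is then absorbed by the left side, and we arrive at $\beta\le C\lambda^\gamma\Delta$. By the definition of $\lambda$, this is (4.3) for $t=0$. The other cases follow from $\|b\|_t\le\beta^{1-t/k}\|b\|_k^{t/k}$. ∎

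### 4.2. Bounding $f-f^+$

**Lemma 4.2.** *If $s>0$, then $\|g\|_0\le C(\Delta^{2s/(2s+1)}+\|b\|_2)$.*

*Proof.* We use (3.8) with $\tau=0$. By (3.3) and (2.5), $\|P_qf^+\|_0\le C|q|_2\le C\|b\|_2$. In view of (4.1) and (4.2), for every $\Lambda\ge1$,

$$\|g\|_0\le\|g\|_{[\nu_0]}+\Lambda^{-s}\|g\|_s\le C\big(\Lambda^{1/2}\Delta+\|b\|_2+\Lambda^{-s}\big).$$

For $0<\Delta\le1$ take $\Lambda=\Delta^{-2/(2s+1)}$. For $\Delta=0$ let $\Lambda\to\infty$. For $\Delta>1$ the assertion follows from $\|g\|_0\le2M$. ∎

### 4.3. Bounding the linearization error

**Theorem 4.3.** *Let $k>6s+8$, let $f^+\in H_0^s$ be rich, and let $a^+\in H_0^k$. For every $M\ge\|x^+\|_X$ there is a constant $C$ such that (1.4) holds whenever $\|x\|_X,\|\tilde x\|_X\le M$.*

*Proof.* Set

$$\beta_t=\|a-a^+\|_t+\|\tilde a-a^+\|_t,\qquad\bar\Delta=\|F(x)-y\|_Y+\|F(\tilde x)-y\|_Y.$$

We estimate the first term of (2.6) by (3.6) and (2.5), and the second by (2.2) and (2.4). Using (4.2) for both points, we find

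$$\|E(\tilde x,x)\|_Y\le C\big(\beta_3\|\tilde f-f\|_{-1/2}+\beta_1^2\big)\le C\big(\beta_k\bar\Delta+\beta_1\beta_3\big).$$

The exponent $\gamma=k-4$ is admissible in Lemma 4.1. It gives

$$\beta_1\le C\bar\Delta^{\frac{k-1}{2k-4}}\beta_k^{\frac{k-3}{2k-4}},\qquad\beta_3\le C\bar\Delta^{\frac{k-3}{2k-4}}\beta_k^{\frac{k-1}{2k-4}}.$$

Hence $\beta_1\beta_3\le C\beta_k\bar\Delta$. ∎

This theorem cannot be reached by way of (1.3).

**Proposition 4.4.** *Every ball of $X$ contains points $x,\tilde x$ such that $F'(\tilde x)=QF'(x)$ holds for no bounded operator $Q$.*

*Proof.* Both $C_0^\infty(\Omega)$ and the rich functions are dense in $H_0^s$. So the ball contains points $x=(a,f)$ and $\tilde x=(a,\tilde f)$, where $\tilde f$ is rich and $f$ is supported in $|z|\le r<1$.

Take $0\ne\varphi\in C_0^\infty(\,]r,1[\,)$ and put $b_\lambda(z)=\varphi(|z|)\cos(\lambda|z|)$. On rays that start in $|z|\le r$, the derivative of $|z+t\theta^\perp|$ with respect to $t$ is bounded away from zero on the support of $b_\lambda$. Repeated integration by parts shows that $Db_\lambda$ decays faster than any power of $\lambda$, uniformly for $|z|\le r$. The same is then true of $\|F'(x)(b_\lambda,0)\|_Y$.

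On the other hand, apply (4.3) with $t=0$ at the center $\tilde x$ to the point $\tilde x+\epsilon(b_\lambda,0)$. Divide by $\epsilon$ and let $\epsilon\to0$. For large $\lambda$ we have $\|b_\lambda\|_0\ge C^{-1}$ and $\|b_\lambda\|_k\le C\lambda^k$, so that

$$\|F'(\tilde x)(b_\lambda,0)\|_Y\ge C^{-1}\lambda^{-\gamma}.$$

This rules out a bounded $Q$. ∎

## 5. Termination of `REGINN` with conjugate gradients

We choose the parameters such that

$$0<\mu_{\min}\le\mu_n\le\mu_{\max}<1,\qquad R\,\mu_{\min}^2>2.\tag{5.1}$$

The next lemma is known. Its monotonicity statement is due to Hanke [7]. We include a short proof.

**Lemma 5.1.** *Let $T\in\mathcal L(X,Y)$, $0\ne\eta\in Y$, $0<\mu<1$, and $u\in X$ satisfy $\|\eta-Tu\|\le\frac12\mu^2\|\eta\|$. Let $u_i$ be the cg-iterates for $T$ and $\eta$, with $u_0=0$. Then there is a first index $r$ with $\|\eta-Tu_r\|<\mu\|\eta\|$, and*

$$\|u-u_r\|\le\|u\|,\qquad r\le1+\frac{\|T\|\,\|u\|}{\mu\|\eta\|}.$$

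*Proof.* Let $\eta_i=\eta-Tu_i$. The relation

$$\pi_i(\|T\|^2\sin^2t)=\frac{\sin((2i+1)t)}{(2i+1)\sin t}$$

defines a polynomial of degree $i$ with $\pi_i(0)=1$. On $[0,\|T\|^2]$ it satisfies $|\pi_i(\lambda)|\le1$ and $\sqrt\lambda\,|\pi_i(\lambda)|\le\|T\|/(2i+1)$. The cg-iterate minimizes the residual over the $i$th Krylov space, so

$$\|\eta_i\|\le\|\pi_i(TT^*)\eta\|\le\tfrac12\mu\|\eta\|+\frac{\|T\|\,\|u\|}{2i+1}.$$

This proves that $r$ exists and obeys the stated bound.

Let $i<r$. The coefficients of the cg-recursion are positive. Hence $u_{i+1}-u_i=\alpha T^*\bar\eta$, where $\alpha>0$ and $\bar\eta$ is a convex combination of $\eta_0,\dots,\eta_i$. In particular, $\|\bar\eta\|\le\|\eta\|$. The minimization property also gives $\langle\eta_l,\eta_m\rangle=\|\eta_m\|^2$ for $l\le m$. Therefore

$$\begin{aligned}\|u-u_i\|^2-\|u-u_{i+1}\|^2&=\alpha\langle\bar\eta,\eta_i+\eta_{i+1}-2(\eta-Tu)\rangle\\&\ge\alpha\big(\|\eta_i\|^2-\mu^2\|\eta\|^2\big)\ge0.\end{aligned}$$

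Summation over $i<r$ completes the proof. ∎

**Theorem 5.2.** *Assume the hypotheses of Theorem 4.3 and (5.1). There are $\rho>0$ and $C$ such that, for $\|x_0-x^+\|_X\le\rho$ and $0<\delta\le1$, `REGINN` is well defined and terminates with*

$$\|x_N-x^+\|_X\le\|x_0-x^+\|_X,\qquad N\le C(1+|\log\delta|),\qquad\sum_{n<N}r_n\le C/\delta.$$

*Proof.* By (5.1) we can fix $\omega\in\,]0,1[$ with

$$\omega+\frac{1+\omega}R\le\frac{\mu_{\min}^2}2,\qquad\vartheta:=\frac{\mu_{\max}+3\omega}{1-\omega}<1.$$

By Theorem 4.3 there is a $\rho>0$ such that

$$\|E(\tilde x,x)\|_Y\le\omega\big(\|F(x)-y\|_Y+\|F(\tilde x)-y\|_Y\big)\tag{5.2}$$

on the closed ball of radius $\rho$ about $x^+$.

Suppose that $x_n$ lies in this ball and that $d_n>R\delta$. Put $T=F'(x_n)$, $\eta=y^\delta-F(x_n)$, and $u=x^+-x_n$. Then $\eta-Tu=y^\delta-y+E(x^+,x_n)$, and (5.2) gives

$$\|\eta-Tu\|_Y\le\delta+\omega(d_n+\delta)\le\tfrac12\mu_n^2d_n.$$

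By Lemma 5.1, $x_{n+1}$ exists, $\|x_{n+1}-x^+\|_X\le\|x_n-x^+\|_X$, and $r_n\le1+C/d_n$. In particular, $x_{n+1}$ lies in the ball. Now (1.2) and (5.2) yield

$$d_{n+1}\le\mu_nd_n+\omega(d_n+d_{n+1}+2\delta),$$

so that $d_{n+1}\le\vartheta d_n$.

Since $d_0\le C$, the bound on $N$ follows by induction. Finally, $d_n>\vartheta^{-(N-1-n)}R\delta$ for $n<N$, and thus $\sum_{n<N}1/d_n\le1/((1-\vartheta)R\delta)$. ∎

## 6. Convergence with rates

### 6.1. The starting guess

Let $V=Jy^\delta$. For small $\delta$, let $\Lambda=2^j$ be determined by $\Lambda\le\delta^{-1/(s+1)}<2\Lambda$. We define $x_0=(a_0,f_0)$ by solving, in this order,

$$c^\delta=\operatorname*{argmin}_{c\in H^k(\mathbb T^3;\mathbb R)}\ \Lambda^{2s+1}\|\Pi_\Lambda(V-P_c\overline V)\|_0^2+|c|_k^2,\tag{6.1}$$

$$a_0=\operatorname*{argmin}_{a\in H_0^k}\ \Lambda^{1/4}\,|\theta^\perp\cdot\nabla_zc^\delta-2ac^\delta|_\Omega^2+\|a\|_k^2,\tag{6.2}$$

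$$f_0=\operatorname*{argmin}_{f\in H_0^s}\ \Lambda^{1/16}\|F(a_0,f)-y^\delta\|_Y^2+\|f\|_s^2.\tag{6.3}$$

Each functional is quadratic and strongly convex, so each step is a linear problem with a unique solution. The first step estimates the quotient of the attenuation weights for opposite directions.

**Lemma 6.1.** *Under the hypotheses of Theorem 4.3, $x_0\to x^+$ in $X$ as $\delta\to0$, uniformly over all data with $\|y^\delta-y\|_Y\le\delta$.*

*Proof.* It suffices to consider an arbitrary sequence of data with $\delta\to0$. Let $w=w_{a^+}$ and $c^+=w/w^\vee$. By (3.1) and (3.2), we have $V=P_wf^+$ and $\overline V=P_{w^\vee}f^+$ up to errors of size $C\delta$ in $H^{-1/2}$.

Lemma 3.1, with the weights $\langle\xi\rangle^s$ and $\langle\xi\rangle^{-1/2}$, shows that

$$\begin{aligned}\big\|\Pi_\Lambda(V-P_c\overline V)-\Pi_\Lambda P_{(c^+-c)w^\vee}f^+\big\|_0&\le C(1+|c|_k)\big(\Lambda^{-s-1}+\Lambda^{1/2}\delta\big)\\&\le C(1+|c|_k)\Lambda^{-s-1/2}.\end{aligned}$$

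The functional in (6.1) is therefore bounded at $c^+$, independently of $\delta$. Consequently,

$$|c^\delta|_k\le C,\qquad\|\Pi_\Lambda P_{(c^+-c^\delta)w^\vee}f^+\|_0\le C\Lambda^{-s-1/2}.$$

Now (3.10) gives $|c^\delta-c^+|_\Omega\le Cj^3\Lambda^{-1/2}$. Since $k\ge9$, interpolation leads to

$$\|c^\delta-c^+\|_{H^2(\Omega\times\mathbb T)}\le C\Lambda^{-1/4}.$$

In particular, for small $\delta$ the function $c^\delta$ has a fixed positive lower bound on $\Omega\times\mathbb T$.

By (2.3), $\theta^\perp\cdot\nabla_zc^+=2a^+c^+$ on $\Omega\times\mathbb T$. So the value of (6.2) at $a^+$ is at most $\|a^+\|_k^2+C\Lambda^{-1/4}$. Comparison with the value at $a_0$ gives

$$\limsup_{\delta\to0}\|a_0\|_k\le\|a^+\|_k,\qquad\|a_0-a^+\|_0\le C\Lambda^{-1/8}.$$

Thus $a_0\to a^+$ weakly in $H_0^k$, and the bound on the norms makes the convergence strong. Interpolation also yields $\|a_0-a^+\|_1\le C\Lambda^{-1/16}$.

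By (2.2) and (2.4), the value of (6.3) at $f^+$ is then at most $\|f^+\|_s^2+C\Lambda^{-1/16}$. Hence $\limsup\|f_0\|_s\le\|f^+\|_s$ and $F(a_0,f_0-f^+)\to0$. By (3.7), $f_0\to f^+$ in $H^{-1/2}$. As before, strong convergence in $H_0^s$ follows. ∎

### 6.2. The main result

**Theorem 6.2.** *Let $s\ge0$ and let $k>6s+8$ be an integer. Let $a^+\in H_0^k$ be arbitrary, and let $f^+\in H_0^s$ be rich, as almost every $f^+$ is. Run `REGINN` with conjugate gradients, the parameters (5.1), and the starting guess (6.1)–(6.3).*

*There is a $\bar\delta>0$, depending on $x^+$, such that for $0<\delta\le\bar\delta$ the iteration terminates after $\mathrm O(|\log\delta|)$ Newton steps and $\mathrm O(1/\delta)$ cg-steps. As $\delta\to0$, we have $x_{N(\delta)}\to x^+$ in $X$, and for every $\gamma>6s+4$,*

$$\|a_{N(\delta)}-a^+\|_0=\mathrm O\big(\delta^{k/(k+\gamma)}\big),\tag{6.4}$$

$$\|f_{N(\delta)}-f^+\|_0=\mathrm O\big(\delta^{2s/(2s+1)}+\delta^{(k-2)/(k+\gamma)}\big).\tag{6.5}$$

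*If in addition $k>12s^2+12s+2$, then (1.5) holds.*

*Proof.* By Lemma 6.1, $x_0$ lies in the ball of Theorem 5.2 when $\delta$ is small. That theorem gives termination, the step counts, and

$$\|x_N-x^+\|_X\le\|x_0-x^+\|_X\to0.$$

The stopping rule implies $\|F(x_N)-y\|_Y\le(R+1)\delta$. Lemma 4.1 with $t=0$ now yields (6.4). Lemma 4.2, together with Lemma 4.1 for $t=2$, yields (6.5) for $s>0$. For $s=0$, (6.5) only asserts boundedness.

Finally, $(k-2)/(k+\gamma)\ge2s/(2s+1)$ is equivalent to $k\ge2s\gamma+4s+2$. Under the additional assumption this holds for $\gamma$ close to $6s+4$. ∎

The exponent in (1.5) is best possible in the same sense of "almost every."

**Proposition 6.3.** *Fix $a\in H_0^k$, an exponent $\kappa>2s/(2s+1)$, and arbitrary maps $G_\delta:Y\to L^2(\Omega)$. The activities $f\in H_0^s$ with*

$$\sup\big\{\|G_\delta(y^\delta)-f\|_0:\ \|y^\delta-F(a,f)\|_Y\le\delta\big\}=\mathrm O(\delta^\kappa)$$

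*form a Haar null set.*

*Proof.* Let $A_n$ consist of those $f$ for which the supremum is at most $n\delta^\kappa$ for all $\delta\le1/n$. For $f,\tilde f\in A_n$, put $g=f-\tilde f$. The data $F(a,f)$ are admissible for both activities at the level $\delta=\|F(a,g)\|_Y$. Hence

$$\|g\|_0\le2n\|F(a,g)\|_Y^\kappa\quad\text{if }0<\|F(a,g)\|_Y<1/n.$$

By continuity, this extends to all $g\in\overline{A_n}-\overline{A_n}$.

Christensen [3] proved that the difference set of a Borel set which is not Haar null contains a neighborhood of zero. Suppose that this applies to $\overline{A_n}$. Then we may insert $g=\epsilon\lambda^{-s}\varphi(z)\cos(\lambda z_1)$, with $0\ne\varphi\in C_0^\infty(\Omega)$, a small fixed $\epsilon$, and all large $\lambda$. By (3.7), $F(a,g)\ne0$. By (3.6) we obtain $\lambda^{-s}\le C\lambda^{-\kappa(s+1/2)}$, which is false for large $\lambda$.

So every $\overline{A_n}$ is Haar null, and so is their countable union [3]. ∎

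## 7. Concluding remarks

For planar SPECT with smooth attenuation, the factorization assumption of [18] is false. For almost every activity it can be replaced by the cone condition (1.4), which is centered at the solution. This suffices for a Newton-type reconstruction that needs no prior guess. If the attenuation is smooth enough, the activity is recovered with the same order of accuracy as for known attenuation.

The results have limits. We have not proved the cone condition for arbitrary pairs of points in a ball. The constants and the threshold $\bar\delta$ are not uniform in $f^+$. The bound $k>6s+8$ is probably far from sharp, and attenuations with jumps are not covered.

Moreover, a rich function is smooth on no open subset of $\Omega$. A piecewise smooth activity is therefore covered only after a perturbation such as (3.11), which may be arbitrarily small. We leave open whether (1.4) holds for typical piecewise smooth activities themselves.

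## Appendix A. Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The operator $U$ is an isometry for $\|\cdot\|_{[\nu]}$, and $\|S_mh\|_{[\nu]}\le C_\nu\langle m\rangle^\sigma\|h\|_{[\nu]}$. Together with (2.1), this gives (3.3) and (3.4). Further,

$$P_cP_q-P_{cq}=\sum_{\alpha,\alpha'}c_\alpha q_{\alpha'}\,U^l\big(S_mU^{l'}-U^{l'}S_m\big)S_{m'}.$$

The operator in parentheses equals $S_m$ followed by the Fourier multiplier $e^{il'\arg(\xi-m)}-e^{il'\arg\xi}$. Since $m\in\mathbb Z^2$, the modulus of this multiplier is at most

$$2|l'|\min\{1,|m|/|\xi|\}\le C|l'|\,|m|/\langle\xi\rangle.$$

The left side of (3.5) is therefore bounded by

$$C\sum_\alpha|c_\alpha|\langle m\rangle^{\sigma+1}\sum_{\alpha'}|q_{\alpha'}|\,|l'|\,\|S_{m'}h\|_{[\nu]},$$

and (2.1) completes the proof. ∎

*Proof of Lemma 3.2.* Write $w=w_a$ and $K=P_{1/w}P_w-I$, so that

$$g=P_{1/w}P_wg-Kg.\tag{A.1}$$

By Lemma 3.1, $K$ maps $H^t$ to $H^{t+1}$ for $|t|\le3/2$, with a bound depending only on $M$. Thus

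$$\|g\|_{-1/2}\le C\big(\|P_wg\|_{-1/2}+\|g\|_{-3/2}\big).\tag{A.2}$$

Suppose that (3.7) fails. Then there are $a_n$ and $g_n$ with $\|a_n\|_k\le M$, $\|g_n\|_{-1/2}=1$, and $P_{w_{a_n}}g_n\to0$ in $H^{-1/2}$. Along a subsequence, $a_n\to a$ weakly in $H_0^k$ and strongly in $H^3$, while $g_n\to g$ weakly in $H^{-1/2}$ and strongly in $H^{-3/2}$.

By (A.2), $g\ne0$. By (2.5) and (3.3), $P_{w_a}g=0$. Then (A.1) gives $g=K^2g\in H^{3/2}$. So $g$ is real, Hölder continuous, and supported in $\overline\Omega$, and $F(a,g)=0$. This contradicts Novikov's theorem [15]: for compactly supported Hölder continuous $a$ and $g$, the transform $F(a,g)$ vanishes only if $g=0$.

For (3.8), observe that $\nu_\tau\le L^{-1}\langle\xi\rangle\nu_\tau+(L/\Lambda)^\tau$ for every $L\ge1$. By Lemma 3.1,

$$\|Kg\|_{[\nu_\tau]}\le CL^{-1}\|g\|_{[\nu_\tau]}+C(L/\Lambda)^\tau\|g\|_{-1/2}.$$

We insert this into (A.1) and fix $L$ so large that the first term is absorbed. ∎

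## Appendix B. Proof of Proposition 3.4

At level $j$ there are at most $4\cdot2^{2j}$ bumps, and their supports are disjoint. Any sum of them with coefficients bounded by $2$ has $H^t$-norm at most $C2^{jt}$. This is clear for integer $t\ge0$ and follows for the other $t\ge0$ by interpolation. So (3.11) converges in $H_0^s$, uniformly in the signs.

Let $f=f_*+\zeta$. Fix $j$, put $\Lambda=2^j$ and $\epsilon=j^{-2}\Lambda^{-s}$, and suppress the index $j$ on bumps, centers, and signs. We split

$$f=f'+\epsilon\sum_i\varepsilon_i\psi_i,$$

where $f'$ is independent of the signs at level $j$ and $\|f'\|_s\le C$.

For $\alpha=(m,l)$ with $|\alpha|\le\Lambda/2$, set $T_\alpha=\Pi_\Lambda U^lS_m$. These operators have norm at most $1$ on $L^2$. Since $|\xi-m|\ge\Lambda/2$ on the frequency band, we also have $\|T_\alpha f'\|_0\le C\Lambda^{-s}$. Expand

$$\langle T_\alpha f,T_\beta f\rangle=\langle T_\alpha f',T_\beta f'\rangle+\epsilon^2\sum_i\langle T_\alpha\psi_i,T_\beta\psi_i\rangle+G_{\alpha\beta},\tag{B.1}$$

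where

$$G_{\alpha\beta}=\epsilon\sum_i\varepsilon_i\big(\langle T_\alpha\psi_i,T_\beta f'\rangle+\langle T_\alpha f',T_\beta\psi_i\rangle\big)+\epsilon^2\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}\langle T_\alpha\psi_i,T_\beta\psi_{i'}\rangle.$$

The $\psi_i$ are orthogonal, and $\|\psi_i\|_0^2=\Lambda^{-2}\|\psi\|_0^2$. Bessel's inequality therefore gives $\sum_i|\langle h,\psi_i\rangle|^2\le C\Lambda^{-2}\|h\|_0^2$ for every $h\in L^2$. By the independence of the signs,

$$\mathbb E|G_{\alpha\beta}|^2\le C\epsilon^2\Lambda^{-2-2s}+C\epsilon^4\Lambda^{-2}\sum_i\|\psi_i\|_0^2\le C\Lambda^{-4s-2}.$$

Define

$$Z_j^2=\sum_{|\alpha|,|\beta|\le\Lambda/2}\langle\alpha\rangle^{-4}\langle\beta\rangle^{-4}|G_{\alpha\beta}|^2.$$

Then $\sum_jj^{-2}2^{j(4s+2)}Z_j^2$ has finite expectation. Almost surely, there is thus a constant $C$ with

$$Z_j\le Cj\Lambda^{-2s-1}\quad\text{for all }j.\tag{B.2}$$

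We fix such a realization.

Let $c$ be any symbol as in Definition 3.3. Multiply (B.1) by $c_\alpha\overline{c_\beta}$ and sum over $\alpha$ and $\beta$. The first term on the right contributes $\|\Pi_\Lambda P_cf'\|_0^2\ge0$. By the Cauchy–Schwarz inequality, the last term contributes at most $Z_j|c|_2^2$ in modulus. With (B.2) we obtain

$$\Big(\sum_i\|\Pi_\Lambda P_c\psi_i\|_0^2\Big)^{1/2}\le Cj^3\big(\Lambda^s\|\Pi_\Lambda P_cf\|_0+\Lambda^{-1/2}|c|_2\big).\tag{B.3}$$

It remains to bound the left side from below. Since $H^2(\mathbb T^3)\subset C^{1/2}(\mathbb T^3)$, the oscillation of $c(\cdot,\phi)$ on a grid square is at most $C\Lambda^{-1/2}|c|_2$. Hence

$$\big|\widehat{P_c\psi_i}(\xi)-c(z_i,\arg\xi)\,\hat\psi_i(\xi)\big|\le C\Lambda^{-5/2}|c|_2.$$

Here $|\hat\psi_i(\xi)|=\Lambda^{-2}|\hat\psi(\xi/\Lambda)|$. The function $\hat\psi$ is radial and real analytic, so it does not vanish identically on $1\le|\xi|\le2$. Integration over the band and summation over $i$ give

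$$\Big(\sum_i\Lambda^{-2}\int_{\mathbb T}|c(z_i,\phi)|^2\,d\phi\Big)^{1/2}\le C\Big(\sum_i\|\Pi_\Lambda P_c\psi_i\|_0^2\Big)^{1/2}+C\Lambda^{-1/2}|c|_2.$$

The squares cover $\Omega$ up to a set of area $\mathrm O(1/\Lambda)$, and $\sup|c|\le C|c|_2$. Together with the oscillation bound, this shows that the left side is at least $|c|_\Omega-C\Lambda^{-1/2}|c|_2$. In view of (B.3), we have proved (3.9).

For a fixed constant, (3.9) defines a closed subset of $H_0^s$. The functions that are not rich therefore form a Borel set. We have shown that each of its translates has measure zero under the law of $\zeta$, so it is Haar null. ∎
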